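# The Computational Cost of Approximation by Translates

Claude

*Autonomous unpublished manuscript*

## Abstract

Girosi and Anzellotti showed that a convolution $f=G*\lambda$ can be approximated by translates of $G$ at a rate independent of the dimension $d$. They left open what it costs to find the approximation from finitely many data. We answer this question when $G$ and $f$ are probability densities, $\lambda$ has bounded total variation and consists of $n$ atoms in the unit ball, and the data are random samples from $f$.

Consider functions $G$ that are accessed through their values, have $s$ derivatives, and satisfy fixed moment and weighted norm bounds. In the worst case over such $G$, the cost of reaching the $L_1$ error $\varepsilon$ grows, as $\varepsilon\to0$, like
$$\varepsilon^{-\Theta(1+D/s)} .$$
Here $D=\min(d,n)$ for coefficients of either sign, and $D\asymp\min(d,\log 2n)$ for positive coefficients. The lower bound is unconditional, allows any form of output, and holds for log-concave $G$.

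We also give explicit radial, strongly log-concave functions $G$ whose mixtures cannot be learned in polynomial time, assuming that continuous LWE is hard for nonuniform algorithms. Under this assumption, the recent polynomial-time theorem for Gaussian mixtures does not extend to smooth perturbations of the Gaussian.

## 1 Introduction

The quality of an approximation scheme is usually described by the number of terms needed to reach an error $\varepsilon$. For functions of $d$ variables with $s$ derivatives, the classical schemes need about $\varepsilon^{-d/s}$ terms (Lorentz, 1986). The exponent stays bounded only if the smoothness grows in proportion to the dimension.

Girosi and Anzellotti (1995) considered instead the functions
$$f=G*\lambda=\int G_t\,d\lambda(t),\qquad G_t(x)=G(x-t),\tag{1}$$
where $\lambda$ is a finite signed measure. From a lemma of Maurey, Jones and Barron they deduced that $O(\varepsilon^{-2})$ translates suffice in $L_2$, for every square integrable $G$ and every $d$. They pointed out two matters that this does not settle: the amount of computation needed to find the translates, and the passage from a function known everywhere to a finite set of data.

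The statistical side of the second matter is well understood (Barron, 1994; Niyogi and Girosi, 1996). The computational side has been studied mostly for the Gaussian, with $f$ a mixture of $n$ translates from which one can sample. Diakonikolas and Kane (2020) learned such an $f$ in time $\mathrm{poly}(d)(n/\varepsilon)^{O(\log^2n)}$. They later obtained polynomial time for centers in a ball of radius $O(\sqrt{\log n})$ (Diakonikolas and Kane, 2024), and Do and Dao (2026) removed the restriction on the centers. For sufficiently separated centers, Liu and Li (2022) gave polynomial algorithms that apply to translates of a known density satisfying a Poincaré inequality. One might therefore expect polynomial time for any reasonable $G$, also without separation.

We show that this expectation fails, and we find the law that replaces it. Let $\lambda$ have $n$ atoms in the unit ball, and set
$$D=\begin{cases}\min(d,n)&\text{for coefficients of either sign,}\\ \min(d,\lceil\log_22n\rceil)&\text{for positive coefficients.}\end{cases}\tag{2}$$
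Let $T(\varepsilon)$ be the least cost of computing an $L_1$ approximation of the density $f$ from samples of $f$ and values of $G$. The worst case is taken over the class of densities $G$ with $s$ derivatives defined in section 2. If the constant $A$ that bounds the norms in this class is large enough in terms of $d,n,s$, then
$$\frac1{37}\Big(1+\frac Ds\Big)\le\liminf_{\varepsilon\to0}\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}\le C\Big(1+\frac Ds\Big),\tag{3}$$
with an absolute constant $C$.

The classical exponent, absent from the number of terms, thus reappears in the cost of finding them. With coefficients of either sign, $d$ translates already produce the full curse of dimensionality. With positive coefficients, exponentially many are needed to do so.

Several of our tools have precedents. The use of low rank moment matrices to cover the centers is due to Diakonikolas and Kane (2020), and related subspaces are used by Liu and Li (2022). Extracting a direction by random Gaussian contractions follows Barak, Kelner and Steurer (2015). Hiding parameters by matching moments is the method of Regev and Vijayaraghavan (2017) and, with a random rotation, of Diakonikolas, Kane and Stewart (2017). Continuous LWE was introduced by Bruna, Regev, Song and Tang (2021) and applied to periodic neurons by Song, Zadik and Bruna (2021).

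Section 3 proves the upper bound in (3), and section 4 the lower bound. Section 5 gives lower bounds for an explicit radial function. A few Gaussian integrals are collected in the appendix.

## 2 The Problem and the Maurey-Jones-Barron Lemma

The letters $C,c$ denote positive absolute constants, which may change from line to line.

Let $p>0$ be a reference probability density on $R^d$, and put
$$\|g\|_q=\Big(\int|g/p|^q\,p\Big)^{1/q}.$$
We write $\|\cdot\|$ for $\|\cdot\|_2$, and $H$ for the corresponding Hilbert space. The norm $\|g\|_1$ is the usual $L_1$ norm, and $\|g\|_1\le\|g\|\le\|g\|_4$.

Fix an integer $s\ge1$ and a number $A\ge2$. The pair $(G,p)$ belongs to the class $\mathcal K(d,s,A)$ if $G$ is a probability density, the map $t\mapsto G_t\in H$ is of class $C^s$ for $|t|\le3$, and
$$\int(u\cdot x)^2G(x)\,dx\le A^2,\qquad\|G_t\|_4\le A,\qquad\|\partial_u^jG_t\|\le A^j\tag{4}$$
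for all unit vectors $u$, all $|t|\le3$ and $1\le j\le s$.

Let $\Lambda_n$ be the set of signed measures $\lambda$ consisting of at most $n$ atoms in the unit ball, with total variation at most $A$, such that $f=G*\lambda$ is a probability density. Let $\Lambda_n^+$ be the subset of positive measures. We allow $n=\infty$, meaning arbitrary measures on the unit ball; in that case $D=d$.

An algorithm is given $d,n,s,A$ and $0<\varepsilon<1$. At unit cost it may:

- draw an *example*, that is, an independent sample from $f$;
- evaluate $G$ or $p$ at a point;
- draw from $p$, or draw a uniform or Gaussian random number;
- perform a real arithmetic operation or evaluate an elementary function.

Singular value decompositions are counted at polynomial cost. The output is a deterministic procedure, which may call $G$ and $p$, that evaluates a function $\hat f$. The *cost* includes producing this procedure and running it at one point.

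The algorithm *succeeds* if $\|f-\hat f\|_1\le\varepsilon$ with probability at least $2/3$. The quantity $T(\varepsilon)$ is the least cost of an algorithm that succeeds for all $(G,p)\in\mathcal K(d,s,A)$ and all $\lambda$ in $\Lambda_n$, or in $\Lambda_n^+$.

Once a suitable finite set of translates is known, the iteration of Jones (1992) and Barron (1993) finishes the work. It is the constructive form of Maurey's lemma (Pisier, 1981). We include the standard proof in order to account for the sampling errors.

**Lemma 2.1** *Let $g_1,\dots,g_N$ be given translates of $G$ with centers in $|t|\le3$, and let $B\ge1$. Suppose that $\|f-h^*\|\le\varepsilon/2$ for some $h^*=\sum\theta_ig_i$ with $\sum|\theta_i|\le B$. Then, at cost $(ABN/\varepsilon)^C$ and with probability at least $0.9$, one can find a linear combination $\hat f$ of $M=\lceil16A^2B^2/\varepsilon^2\rceil$ of the $g_i$ with $\|f-\hat f\|\le\varepsilon$.*

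**Proof:** The inner product $\langle g_i,g_j\rangle$ is the mean of $g_ig_j/p^2$ under $p$, and $\langle f,g_i\rangle$ is the mean of $g_i/p$ under $f$. By (4), both variables have second moment at most $A^4$. By Chebyshev's inequality, at the stated cost and with the stated probability, we can therefore evaluate $\|f-h\|^2-\|f\|^2$ within $M^{-2}$ for all $h$ in the convex hull of the functions $\pm Bg_i$.

Set $h_0=0$ and $h_{j+1}=(1-\alpha_j)h_j+\alpha_jg$, where $\alpha_j=2/(j+2)$ and $g\in\{\pm Bg_i\}$ minimizes the estimated error. Put $e_j=\|f-h_j\|^2-\|f-h^*\|^2$. Comparison with a random $g$ of mean $h^*$ gives, for $j<M$,
$$e_{j+1}\le(1-\alpha_j)e_j+\alpha_j^2A^2B^2+2M^{-2}\le(1-\alpha_j)e_j+2\alpha_j^2A^2B^2 .$$
By induction $e_M\le8A^2B^2/(M+2)\le\varepsilon^2/2$, and we take $\hat f=h_M$. $\square$

## 3 Computing an Approximation by Translates of a Function G

**Theorem 3.1** *There is an algorithm of cost at most*
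$$(Ad)^{CD}\,\varepsilon^{-C(1+D/s)}$$
*that succeeds for every $(G,p)\in\mathcal K(d,s,A)$ and every $\lambda$ in $\Lambda_n$ or $\Lambda_n^+$, with the corresponding $D$ of eq. (2). Its output is a linear combination of at most $(Ad)^{C\min(s,D)}\varepsilon^{-2}$ translates of $G$, and the error bound holds in the norm of $H$.*

No separation of the centers and no lower bound on the coefficients is assumed. The centers may therefore be impossible to identify, and we shall only produce a list of candidates for them.

Replacing $s$ by $\min(s,D)$ changes $1+D/s$ by at most a factor 2. We assume in this section that $s\le D$.

### 3.1 Moments and Local Approximation

We first choose coordinates in which moments can be estimated without further assumptions on the tails of $G$. Fix an integer $1\le L\le CD$, to be specified in each case. Set
$$\eta=\frac1{2AL},\qquad v(t)=\eta^{-1}(\sin\eta t_1,\dots,\sin\eta t_d).$$
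Let $\mu$ be the image of $\lambda$ under this map. It is again supported in the unit ball.

A monomial of degree at most $L$ in $v$ is a combination of exponentials $e^{i\xi\cdot t}$ with $|\xi|\le1/(2A)$, whose coefficients have absolute sum at most $\eta^{-L}$. At these frequencies the characteristic function of $G$ differs from 1 by at most $A|\xi|\le1/2$. That of $\lambda$ is the quotient of those of $f$ and $G$, and both can be estimated by averaging; for $G$ we sample from $p$ and use the weight $G/p$.

Thus, with probability at least $0.9$ and at cost $(Ad)^{CD}\delta^{-2}$, we know all moments of $\mu$ of degree at most $L$ within $\delta$. We condition on this event.

For $|v|\le2$, let $t(v)$ be the inverse map given by the arcsine, and put $\Phi(v)=G_{t(v)}$. Then $|t(v)|\le3$ and $f=\int\Phi\,d\mu$.

Cauchy's estimate on discs of radius 1 gives $|\partial_u^jt(v)|\le5\,j!$. By (4) and polarization, the mixed derivatives of order $j$ of $t\mapsto G_t$ along unit vectors have norm at most $(eA)^j$. The chain rule has at most $j^j$ terms, so
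$$\|\partial_u^j\Phi(v)\|\le K^jj!\quad(1\le j\le s),\qquad K=15As .\tag{5}$$
We work at the resolution
$$\rho=\frac{\varepsilon^{1/s}}{32AdKs},\qquad\text{so that}\quad\frac1\rho\le(Ad)^C\varepsilon^{-1/s}.$$

**Lemma 3.1** *If $|v|\le1$ and $|v-z|\le\rho$, then $\Phi(v)$ is within $\varepsilon/(8A)$ of a linear combination of the translates*
$$\Phi(z+\rho\nu),\qquad\nu\in\{0,1,\dots\}^d,\quad\nu_1+\dots+\nu_d<s .$$
*Both the number of these translates and the absolute sum of the coefficients are at most $(2d)^s$.*

**Proof:** For a polynomial $P$ of degree less than $s$, Newton's formula reads $P(\tau)=\sum_\nu\binom\tau\nu\Delta^\nu P(0)$. At $\tau=(v-z)/\rho$ each $\binom\tau\nu$ has modulus at most 1. The coefficients of the values $P(\nu)$ therefore have absolute sum at most $\sum_{j<s}(2d)^j\le(2d)^s$.

Apply the formula to the Taylor polynomial of $\Phi$ at $z$. By (5) the error is at most
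$$(K\rho)^s+(2d)^s(Ks\rho)^s\le\varepsilon/(8A).\qquad\square$$

It now suffices to compute, with probability at least $0.9$, a finite list $Z$ with the following property:

> $(*)$ The measure $\mu$ splits into restrictions $\mu'$ and $\mu''$ to complementary sets, where $\mu'$ is supported within distance $\rho$ of $Z$ and $\|\int\Phi\,d\mu''\|\le\varepsilon/4$.

Indeed, we discard the points of $Z$ of norm greater than $1+\rho$. By lemma 3.1, lemma 2.1 then applies with $N\le(2d)^s|Z|$ and $B=A(2d)^s$. The total probability of failure is at most $0.3$. Theorem 3.1 follows provided that $|Z|$, $1/\delta$ and the cost of computing $Z$ are at most
$$\varepsilon^{-1}(Ad/\rho)^{CD}.\tag{6}$$

If $D=d$, a grid covering the unit ball is such a list. The two remaining cases are treated next.

### 3.2 Positive Coefficients

Here $D=\lceil\log_22n\rceil$. We put $J=\lceil25\ln4n\rceil$ and $L=2J$.

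**Lemma 3.2** *Let $\Pi$ be an orthogonal projection of rank at most $n$ in $(R^d)^{\otimes J}$. At cost $(2d)^{CJ}$ one can draw a random unit vector $w$ such that*
$$\Pr(w\cdot u\ge0.9)\ge C^{-J}$$
*for every unit vector $u$ with $|\Pi u^{\otimes J}|^2\ge1/2$.*

**Proof:** Let $(T_b)$ be an orthonormal basis of the range of $\Pi$. Draw independent vectors $y_1,\dots,y_J$ from $N(0,I/100)$. Contracting the first $l$ indices, define
$$a_l=\sum_b|T_b(y_1,\dots,y_l,\cdot)|^2 .$$
Then $a_0\le n$, and $a_{l+1}=y_{l+1}^TS_ly_{l+1}$, where $S_l$ is a positive semidefinite matrix of trace $a_l$ determined by $y_1,\dots,y_l$. Choose $l$ uniformly in $\{0,\dots,J-1\}$, and let $w$ be a leading eigenvector of $S_l$ with a random sign.

Let $\mathcal E$ be the event that $u^TS_lu>0.95\,a_l$ for some $l$. For such an $l$, the other eigenvalues of $S_l$ are at most $0.05\,a_l$. The leading eigenvector therefore satisfies $(w\cdot u)^2\ge0.9$. It remains to show that $\Pr(\mathcal E)\ge C^{-J}$.

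Let $\Pr_u$ and $E_u$ refer to vectors $y_l$ drawn instead from $N(u,I/100)$. The conditional mean of $a_{l+1}$ is then $u^TS_lu+a_l/100$. Hence
$$E_u[a_J1_{\mathcal E^c}]\le n\,(0.96)^J\le1/4 .$$
Jensen's inequality gives $E_ua_J\ge|\Pi u^{\otimes J}|^2\ge1/2$.

For every vector $z$ we have $E_u(z\cdot y_l)^4\le16|z|^4$. Applying this one index at a time, together with Minkowski's inequality, gives $E_ua_J^2\le n^216^J$. The Cauchy-Schwarz inequality now yields $\Pr_u(\mathcal E)\ge n^{-2}16^{-J-1}$.

Finally, the density of $\Pr_u$ with respect to $\Pr$ has second moment $e^{100J}$. Thus $\Pr(\mathcal E)\ge e^{-100J}\Pr_u(\mathcal E)^2\ge C^{-J}$. $\square$

Call an atom of $\mu$ *heavy* if its weight is at least $\alpha=\varepsilon/(4An)$. The other atoms form $\mu''$, and $\|\int\Phi\,d\mu''\|\le An\alpha=\varepsilon/4$.

For $|z|\le2$ consider the matrix
$$M_z=\int(v-z)^{\otimes J}\big((v-z)^{\otimes J}\big)^Td\mu(v).$$
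It is positive semidefinite, has rank at most $n$, and is known within $\delta'=(9d)^J\delta$ in operator norm. We choose $\delta$ so that $\delta'=\frac14\alpha(\rho/2)^{2J}$.

Let $\Pi_z$ project on the $n$ leading eigenvectors of the estimate of $M_z$. By Weyl's inequality, $(I-\Pi_z)M_z(I-\Pi_z)$ has norm at most $2\delta'$. If $v$ is a heavy atom with $|v-z|\ge\rho/2$, positivity therefore gives
$$|(I-\Pi_z)u^{\otimes J}|^2\le\frac{2\delta'}{\alpha|v-z|^{2J}}\le\frac12,\qquad u=\frac{v-z}{|v-z|}.\tag{7}$$

We now perform a random walk starting at $z=0$. It has one step for each of the values $R=1,\frac12,\frac14,\dots$ that exceed $\rho$. With probability $1/2$ the step leaves $z$ unchanged. Otherwise it replaces $z$ by $z+\frac34Rw$, with $w$ drawn from $\Pi_z$ by lemma 3.2. We always have $|z|\le3/2$.

Fix a heavy atom $v$, and suppose that $b=|v-z|\le R$ before a step. If $b\le R/2$, staying in place keeps the distance at most $R/2$. If $b>R/2$, then (7) applies. With probability at least $C^{-J}$, the new squared distance is at most
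$$b^2+\tfrac9{16}R^2-1.35\,bR\le R^2/4 .$$
The last inequality holds at $b=R/2$ and at $b=R$, and hence in between by convexity.

The walk has $\lceil\log_2(1/\rho)\rceil$ steps, so it ends within $\rho$ of $v$ with probability at least $\rho^{CJ}$. Let $Z$ consist of the endpoints of $\lceil\rho^{-CJ}\ln10n\rceil$ independent walks. With probability at least $0.9$ this list satisfies $(*)$, and the bound (6) holds.

### 3.3 Coefficients of Either Sign

Here $D=n$, and we put $L=4n$. Cancellation may now conceal atoms with large coefficients. We shall find an $n$-dimensional subspace such that the atoms far from it have a negligible *combined* effect.

For a polynomial $Q$, let $|Q|_1$ denote the absolute sum of its coefficients. This norm is submultiplicative.

**Lemma 3.3** *Let $0<\tau\le1$. Suppose that at most $N$ points of $[-1,1]$ are labelled 0 or 1, and that points with different labels are more than $\tau$ apart. Then the labels are interpolated by a polynomial $e$ of degree less than $N$ with $|e|_1\le(4/\tau)^N$.*

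**Proof:** Order the distinct points. A divided difference of positive order over consecutive points vanishes if these points span a length at most $\tau$. By induction, all those of order $j$ have modulus at most $(2/\tau)^j$. Newton's form gives $|e|_1\le\sum_{j<N}(4/\tau)^j$. $\square$

Consider the matrix whose columns are the vectors $\int v\,v^\nu d\mu\in R^d$, one for each monomial $v^\nu$ of degree less than $L$. It has rank at most $n$ and is known within $\delta'=(d+1)^L\delta$ in operator norm.

Let $E$ be the span of the $n$ leading left singular vectors of its estimate, and let $P$ be the orthogonal projection on $E^\perp$. Weyl's inequality gives
$$\Big|\int Pv\;Q(v)\,d\mu(v)\Big|\le2\delta'|Q|_1\qquad(\deg Q<L).\tag{8}$$
We take for $Z$ a grid that covers the unit ball of $E$ within $\rho/2$. It has at most $(Cn/\rho)^n$ points. The rest of the argument verifies $(*)$ and need not be carried out by the algorithm.

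Put $\phi(v)=|Pv|^2$, so that $|\phi|_1\le d^2$. The interval $[0,\rho^2/4]$ contains an open interval of length $\rho^2/(4n+4)$ that is free of the values of $\phi$ at the atoms. Let $\mu'$ and $\mu''$ consist of the atoms whose values lie respectively below and above it. Then $\mu'$ is supported within $\rho$ of $Z$.

Apply lemma 3.3 to these values and to the point 0, with the label 1 on the values coming from $\mu''$. The interpolating polynomial vanishes at 0, so
$$\mu''=\phi\,q(\phi)\,\mu,\qquad\deg q<n,\qquad|q|_1\le(Cn/\rho^2)^{n+1}.$$
Writing $\phi=\sum_j(Pv)_jv_j$ and using (8), we obtain
$$\Big|\int Q\,d\mu''\Big|\le\delta\,(d/\rho)^{Cn}|Q|_1\qquad(\deg Q\le2n).\tag{9}$$

We next localize this estimate. There is a unit vector $\theta$ such that
$$|\theta\cdot(v-v')|\ge\frac{|v-v'|}{n^2\sqrt d}$$
for all pairs of atoms, because a random $\theta$ fails for a given pair with probability at most $n^{-2}$.

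Order the atoms of $\mu''$ according to $\theta\cdot v$, and cut the sequence at every gap larger than $\rho/(n^3\sqrt d)$. Each resulting group $\Gamma$ has diameter at most $\rho$. By lemma 3.3, its indicator agrees on the atoms of $\mu''$ with a polynomial in $\theta\cdot v$ of degree less than $n$ and norm at most $(d/\rho)^{Cn}$.

Choose a point $z$ of $\Gamma$. Since $s\le n$, eq. (9) gives
$$\Big|\int_\Gamma(v-z)^\nu d\mu''\Big|\le\delta\,(d/\rho)^{Cn}$$
for all monomials of degree less than $s$. We expand $\Phi$ about $z$ on each group and use (5). Summing over the groups,
$$\Big\|\int\Phi\,d\mu''\Big\|\le\delta\,(Ad/\rho)^{Cn}+A(K\rho)^s .$$
The second term is at most $\varepsilon/8$. So is the first, for a choice of $\delta$ allowed by (6). This proves $(*)$ and completes the proof of theorem 3.1. $\square$

**Remark:** Both examples of Girosi and Anzellotti are covered. The Gaussian satisfies (4) for every $s$, with $p=G$ and $A=C\sqrt s$. The Bessel-Macdonald kernel of integer order $m>d$ is a bounded density that decays exponentially and has $s=\lceil d/2\rceil$ square integrable derivatives. It satisfies (4) with $p\propto(1+|x|)^{-d-1}$ and $A=A(d,m)$. In both cases the exponent of $1/\varepsilon$ is bounded by an absolute constant, even for $n=\infty$.

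## 4 Examples of Difficult Functions G

**Theorem 4.1** *For every $d,n,s$ there is $A_0$ such that, for $A\ge A_0$ and for both $\Lambda_n$ and $\Lambda_n^+$,*
$$\liminf_{\varepsilon\to0}\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}\ge\frac1{37}\Big(1+\frac Ds\Big).$$
*This remains true if $G$ is required to be log-concave, and if only examples and evaluations of $G$ are counted in the cost.*

The function $G$ will be a smooth density plus a small rapid oscillation. The smooth part reveals almost nothing about the centers. The oscillation must be reproduced in order to reach the error $\varepsilon$, but it helps to locate a center only when that center has almost been guessed.

In this section and in section 5.1, the constants implicit in $\lesssim$ and $O(\cdot)$ may depend on $d,n,s$.

### 4.1 Hidden Centers

Let $\gamma$ be the standard Gaussian density on $R^d$. We define a dimension $k$, a density $G^0$ on $R^d$, and a measure $\sum\lambda_i\delta_{w_i}$ with at most $n$ atoms in $R^k\subset R^d$. The measure is needed only when $k\ge2$.

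*For coefficients of either sign*, let $k=D$ and $G^0\propto\exp(-\sqrt{1+|x|^2})$. Take
$$\lambda_i=(-1)^{i+1}\binom ki,\qquad w_i=\frac ik\,e_1,\qquad 1\le i\le k .$$
This measure agrees with $\delta_0$ on the polynomials of degree less than $k$.

*For positive coefficients*, let $k=\min(d,\lfloor\frac12\log_2n\rfloor)$ and $G^0=\gamma$. By Carathéodory's theorem, some probability measure on the unit sphere of $R^k$, with at most $\binom{2k-1}k\le n$ atoms, agrees with the uniform measure on the polynomials of degree less than $k$. We take this measure.

In both cases the $w_i$ are distinct and nonzero, the $\lambda_i$ are nonzero, and $D\le2k+4$. For small $r>0$ set
$$\lambda=\sum\lambda_i\delta_{t_i},\qquad t_i=rOw_i,$$
where $O$ is a uniformly random orthogonal transformation of $R^k$.

Let $f^0$ be $G^0$ in the first case. In the second, let it be the convolution of $G^0$ with the uniform measure on the sphere of radius $r$ in $R^k$. The density $f^0$ does not depend on $O$, and Taylor's formula gives
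$$\|G^0*\lambda-f^0\|_1\lesssim r^k .\tag{10}$$
In the first case, every derivative of $G^0$ is bounded by a multiple of $G^0$. We then even have $|G^0*\lambda-G^0|\lesssim r^kG^0$ pointwise, so that $G^0*\lambda\ge G^0/2$ for small $r$.

Each $t_i$ is uniform on a sphere of radius at least $r/k$. Hence, for all $x$ and $\tau>0$,
$$\Pr(|t_i-x|\le\tau)\lesssim(\tau/r)^{k-1}.\tag{11}$$

### 4.2 A Random Oscillation

**Proof of theorem 4.1:** For small $t$, the $L_1$ distance between $G^0$ and $G^0_t$ is $\gtrsim|t|$, while their squared Hellinger distance is $\lesssim|t|^2$. Testing between them shows that $T(\varepsilon)\gtrsim\varepsilon^{-2}$.

If $k\le6s$, then $D\le16s$, and this bound proves the theorem. If $k>6s$, then $D\le3(k-1)$. Since $\max(2,D/36s)\ge(1+D/s)/37$, it suffices to prove
$$T(\varepsilon)\gtrsim\varepsilon^{-(k-1)/12s}.\tag{12}$$

Fix $\beta\in C_c^\infty((0,1)^d)$ with integral zero and with $|\beta|=1$ on a set of measure at least $0.99$. Choose $h$ as large as needed, and no larger, for the conditions
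$$\frac1{4h}\ \text{is an integer},\qquad a:=h^{3s}\ge\frac{20\cdot2^d\,\varepsilon}{|\lambda_1|}.$$
Then $a\lesssim\varepsilon$. Put $r=\sqrt h$, and divide $R^d$ into the *cells* $h(q+[0,1)^d)$, $q\in\mathbb Z^d$. With independent uniform signs $\chi_q$, define
$$G(x)=G^0(x)+a\sum_q\chi_q\,\beta(x/h-q),\qquad p=G^0,$$
where the sum runs over the cells contained in $[0,1]^d$.

The perturbation is supported in the unit cube, and its derivatives up to order $\max(s,2)$ are $O(h)$. For small $\varepsilon$ and a suitable $A_0$, it follows that $G$ is a log-concave density and that $(G,p)\in\mathcal K(d,s,A_0)$. Moreover $f=G*\lambda$ is a density, and $\lambda$ is admissible.

Suppose that an algorithm succeeds with examples $x_1,\dots,x_T$ and at most $T$ evaluations of $G$. Run it, and evaluate its output at an independent point $x_0$, uniform in $[\frac14,\frac34]^d$. Let $\mathcal F$ be the event
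$$|\hat f(x_0)-f(x_0)|\ge|\lambda_1|a .$$
By Markov's inequality and the choice of $a$,
$$\Pr(\mathcal F)\le\tfrac13+\tfrac1{20}.\tag{13}$$

For $0\le j\le T$, let $S_j$ be the set of cells containing the points $x_j-t_i$. Let $\mathcal E$ be the event that the sets $S_j$ are pairwise disjoint and that $G$ is never evaluated in any of their cells. Let $\Pr_1$ and $\Pr_0$ describe the same experiment with the examples drawn from $G^0*\lambda$ and from $f^0$ respectively.

Under $\Pr_0$, the points $x_j$ and the points at which $G$ is evaluated are independent of $O$. By (11), a given evaluation falls in a cell of a given $S_j$ with probability $\lesssim(h/r)^{k-1}=r^{k-1}$. The $x_j$ are independent and have bounded densities, so two of the sets $S_j$ meet with probability $\lesssim h^d$. Using (10) to pass from $\Pr_0$ to $\Pr_1$, we get
$$\Pr\nolimits_1(\mathcal E^c)\lesssim T^2r^{k-1}.\tag{14}$$

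The density of $\Pr$ with respect to $\Pr_1$ is
$$\prod_{j=1}^T\frac{f(x_j)}{(G^0*\lambda)(x_j)} .$$
Its $j$-th factor is 1 plus a linear form in the signs of the cells of $S_j$. The event $\mathcal E\cap\mathcal F$ is unaffected by changing the signs in $S_1\cup\dots\cup S_T$. On this event the sets are disjoint, so averaging over those signs replaces the density by 1. Therefore
$$\Pr(\mathcal E\cap\mathcal F)=\Pr\nolimits_1(\mathcal E\cap\mathcal F).$$

Now reverse the sign of the cell containing $x_0-t_1$. This preserves $\Pr_1$ and $\mathcal E$, and on $\mathcal E$ it preserves $\hat f(x_0)$. The other points $x_0-t_i$ lie in other cells, since $|t_i-t_1|\gtrsim r$ and $h=r^2$. The reversal thus changes $f(x_0)$ by $2|\lambda_1|a$ whenever $|\beta|=1$ at the position of $x_0-t_1$ in its cell. That position is uniformly distributed. Consequently
$$\Pr\nolimits_1(\mathcal E\cap\mathcal F)\ge\tfrac12\big(0.99-\Pr\nolimits_1(\mathcal E^c)\big).$$

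Together with (13), this gives $\Pr_1(\mathcal E^c)\ge1/5$. By (14) we have $T\gtrsim r^{-(k-1)/2}$, which is (12) because $r=a^{1/6s}$. $\square$

**Remark:** The obstacle is not a lack of examples. For finite $n$, the set of targets has an $\varepsilon$-net in $L_1$ with $(CAn/\varepsilon)^{Cnd}$ elements. With unlimited computation and unlimited access to $G$, the minimum distance estimator of Yatracos (1985) therefore needs only $Cnd\,\varepsilon^{-2}\log(An/\varepsilon)$ examples.

## 5 Other Models of Computation

The function $G$ of section 4 has no short description. The difficulty persists for a radial function given by a formula. For $\omega\ge1$, let
$$b=1+\frac1d-i\omega,\qquad g(x)=e^{i\varphi}(2\pi)^{-d/2}e^{-b|x|^2/2},$$
where the phase $\varphi$ is chosen so that $\int\mathrm{Re}\,g=0$. Notice that $|g|\le\gamma$. We set
$$G=G^0+a\,\mathrm{Re}\,g,\qquad a=\omega^{-3s}.\tag{15}$$

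For fixed $d,s$ and large $\omega$, the derivatives of $a\,\mathrm{Re}\,g/G^0$ up to order $\max(s,2)$ are $O(\omega^{-1}e^{-|x|^2/4d})$. Thus $G$ is a log-concave density, and $(G,G^0)\in\mathcal K(d,s,A)$ with $A$ independent of $\omega$.

When $G^0=\gamma$, the ratio $G/\gamma$ equals $1+ae^{-|x|^2/2d}\cos(\omega|x|^2/2+\varphi)$. Its first two derivatives are bounded by $Cd/\omega$. Hence, in every dimension,
$$\tfrac12I\preceq-\nabla^2\log G\preceq2I\qquad\text{if }\omega\ge Cd .\tag{16}$$

In the proofs of this section the norms $\|\cdot\|_q$ are taken with $p=\gamma$.

### 5.1 Statistical Queries

In the model of Kearns (1998), the algorithm knows $G$ and has unlimited computing power. Instead of drawing examples, it submits functions $\psi$ with $|\psi|\le1$. It receives $\int\psi f$ up to an adversarial error, whose bound is called the tolerance.

**Theorem 5.1** *Fix $d,n,s$ and one of the two cases of section 4.1, with $k>6s$. Let $G$ be given by (15), with $\omega$ large. There is an $\varepsilon\gtrsim a$ such that every algorithm that succeeds for all admissible $\lambda$, using $T$ queries of tolerance $1/T$, has*
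$$T\gtrsim\varepsilon^{-(k-1)/18s}.$$

**Proof:** Take the random $\lambda$ of section 4.1 with $r=\omega^{-1/2}$. It is admissible for large $\omega$, since $|g_{t_i}|\lesssim G^0$ in the signed case.

The distances $\omega|t_i-t_j|$, $i\ne j$, tend to infinity with $\omega$. Lemma A.1 therefore gives $\|\sum\lambda_i\mathrm{Re}\,g_{t_i}\|_1\gtrsim1$. Since $r^k=o(a)$, eq. (10) shows that $\|f-f^0\|_1\ge4\varepsilon$ for every $O$, with some $\varepsilon\gtrsim a$.

Let $\Gamma$ be the Gram kernel of lemma A.1. By (11),
$$\sup_{|t|\le1}E|\Gamma(t,t_i)|\lesssim(\omega r)^{-(k-1)}=r^{k-1}.$$
By Schur's test this bounds the norm of the Gram operator of the family $g_{t_i}$. It follows that $E|\int\psi g_{t_i}|^2\lesssim r^{k-1}$ for each fixed $|\psi|\le1$. Hence
$$E\Big|\int\psi(f-f^0)\Big|^2\lesssim r^{2k}+a^2r^{k-1}.\tag{17}$$

Fix the random choices of the algorithm, and answer each query with $\int\psi f^0$. The queries and the output $\hat f$ are then independent of $O$. By (17), all the answers are legitimate except with probability $\lesssim T^3r^{k-1}$.

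Apply (17) also to $\psi=\mathrm{sign}(\hat f-f^0)$. With probability $1-o(1)$ we obtain $\|\hat f-f^0\|_1\le\|\hat f-f\|_1+\varepsilon$. This implies $4\varepsilon\le2\|\hat f-f\|_1+\varepsilon$, so the output is wrong. Success therefore requires $T^3r^{k-1}\gtrsim1$. $\square$

### 5.2 Polynomial Time

We use the following instance of the *continuous LWE* problem. One receives independent pairs $(y,z)\in R^d\times R/\mathbb Z$, where $y$ has density $\gamma$. One must decide, with constant advantage, between two alternatives. In the first, $z$ is uniform and independent of $y$. In the second,
$$z=\frac\kappa{2\pi}\,y\cdot w+e\pmod1,\qquad\kappa=\sqrt{8\pi d},$$
where $w$ is a hidden uniformly random unit vector and $e$ is independent Gaussian noise of variance $1/(8\pi)$.

In the normalization of Bruna, Regev, Song and Tang (2021), the noise parameter is $1/2$ and the frequency is $2\sqrt d$. They prove that an efficient solution would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors.

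**Theorem 5.2** *Fix $s\ge1$. For $n\ge d^6$, let $G$ be given by (15) with $G^0=\gamma$ and $\omega=n^2$. Suppose that an algorithm that knows $G$ succeeds for all $\lambda\in\Lambda_n^+$, at a cost polynomial in $d$, $n$ and $1/\varepsilon$. Then continuous LWE can be solved at polynomial cost, given advice of polynomial size that depends only on $d$.*

**Proof:** Let $\ell\ge3$ be an integer to be chosen, and let $d$ be large. Put
$$n=(d^2+1)^\ell,\qquad\zeta_0=1-\frac1d,\qquad r=\frac{\zeta_0\kappa}\omega\le\frac1n,\qquad\varepsilon=\frac a{n^2}=n^{-6s-2}.$$
The cost of the algorithm is at most $n^{C_0}$, where $C_0$ does not depend on $\ell$. We fix $\ell>C_0+12s+4$.

By Carathéodory's theorem, there are at most $n$ orthogonal matrices $O_i$, with probabilities $\lambda_i$, that reproduce the Haar integrals of all polynomials of degree less than $\ell$ in the matrix entries. They form the advice. Set
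$$\lambda=\sum\lambda_i\delta_{rO_iw},\qquad f=G*\lambda,\qquad f^0=\gamma*\sigma,$$
where $\sigma$ is uniform on the sphere of radius $r$ in $R^d$.

For every $w$, the measure $\nu=\lambda-\sigma$ annihilates the polynomials of degree less than $\ell$. Therefore
$$\|\gamma*\lambda-f^0\|_1^2\le\iint e^{t\cdot t'}d\nu(t)\,d\nu(t')\le4\sum_{j\ge\ell}\frac{r^{2j}}{j!}\le12\,n^{-2\ell}.\tag{18}$$
All the centers have the same norm, and $\sum\lambda_i^2\ge1/n$. Lemma A.1 and (18) thus give
$$\|f-f^0\|_1\ge c\,a\,n^{-3/2}-4n^{-\ell}\ge6\varepsilon .\tag{19}$$

We next convert the pairs $(y,z)$ into examples. Let $K_\zeta$ be the Mehler kernel of the appendix, and put
$$\zeta=\frac{ibr}\kappa=\zeta_0\Big(1+i\,\frac{1+1/d}\omega\Big).$$
Given $(y,z)$, draw $x$ from $K_{\zeta_0}(y,\cdot)$, so that $x$ has density $\gamma$. Compute
$$W=\exp\Big(\frac\pi4+\frac{\kappa^2(1-\zeta^2)-br^2}2-2\pi iz\Big)\,\frac{K_\zeta(y,x)}{K_{\zeta_0}(y,x)}\,\frac{g(x)}{\gamma(x)} .$$

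Under the first alternative, $E[W\mid x]=0$. Under the second, $E[e^{-2\pi iz}\mid y]=e^{-\pi/4}e^{-i\kappa y\cdot w}$. Eq. (21) with $\alpha=-i\kappa$ then gives
$$\gamma(x)\,E[W\mid x]=g(x)\,e^{br\,x\cdot w-br^2/2}=g(x-rw).$$

Accept $x$ with probability
$$\tfrac14\big(f^0(x)/\gamma(x)+a\,\mathrm{Re}\,W\big),$$
truncated to $[0,1]$. The ratio $f^0/\gamma=\int e^{x\cdot t-r^2/2}d\sigma(t)$ is computed from its rapidly convergent power series.

The truncation is negligible. Indeed $|\kappa^2(1-\zeta^2)|\le C$, and differentiating $\log K_\zeta$ with respect to $\zeta$ gives
$$|W|\le C\exp\big(Cd^2(1+|x|^2+|y|^2)/\omega\big).$$
Since $\omega\ge d^{12}$, both $W$ and $f^0/\gamma$ have bounded second moments. For $|x|,|y|\le d$ we have $|W|\le C$ and $f^0/\gamma\in[\frac12,2]$, so that no truncation occurs. The complement of this region has probability at most $e^{-cd^2}$.

Finally, replace an accepted $x$ by $O_ix$ with probability $\lambda_i$. The functions $f^0$ and $g$ are radial. Up to an error $e^{-cd^2}$, the result has density $f^0$ under the first alternative, and density
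$$f^0+a\,(\mathrm{Re}\,g)*\lambda$$
under the second. By (18), the latter is within $4n^{-\ell}$ of $f$. By the choice of $\ell$, we can thus simulate $n^{C_0}+C\varepsilon^{-2}$ examples from $f$ with total variation error $o(1)$.

Run the algorithm on these examples, stopping any computation that exceeds its cost bound, and let $S=\{\hat f>f^0\}$. If $\|\hat f-f\|_1\le\varepsilon$, then (19) gives
$$\int_S(f-f^0)\ge\tfrac12\|f-f^0\|_1-2\varepsilon\ge\varepsilon .$$
Compare the frequency of $S$ among $C\varepsilon^{-2}$ fresh simulated examples with its frequency among as many samples from $f^0$. Under the second alternative, the difference exceeds $\varepsilon/2$ with probability at least $0.6$. Under the first, it does so with probability at most $0.1$. $\square$

## 6 Conclusions

The following results hold for densities $f=G*\lambda$ observed through samples, with $\lambda$ of bounded total variation and supported in the unit ball.

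- If $G$ has $s$ derivatives in the sense of (4), an approximation by $(Ad)^{Cs}\varepsilon^{-2}$ translates can be computed at cost $(Ad)^{CD}\varepsilon^{-C(1+D/s)}$. The effective dimension $D$ is at most $n$, and at most $\lceil\log_22n\rceil$ for positive coefficients.

- For large enough $A$, this exponent is optimal up to an absolute factor among all algorithms that access $G$ through its values. A bounded worst-case exponent is therefore possible exactly when $s$ is at least proportional to $D$.

- A lower bound of the same order holds for statistical queries, for an explicit radial function, when $D$ exceeds a constant multiple of $s$. If continuous LWE is hard for nonuniform algorithms, positive mixtures of translates of radial functions satisfying (16) cannot in general be learned in polynomial time.

The lower bounds are worst-case statements, and the difficult function $G$ depends on the accuracy. We have not determined the constant in the exponent, nor the best dependence on $d$ and $n$ of the factor in front of it.

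## A Some Gaussian Integrals

Let $g$ be as in section 5, and take the norms with $p=\gamma$. The constants below do not depend on $d$.

**Lemma A.1** *For $|t|,|t'|\le1$, the kernel $\Gamma(t,t')=\int g_t\,\overline{g_{t'}}/\gamma$ satisfies*
$$|\Gamma(t,t')|\le Ce^{-\omega^2|t-t'|^2/6},\qquad\Gamma(t,t)\ge c,$$
*and it is positive when $|t|=|t'|$. If $U=\sum\lambda_i\,\mathrm{Re}\,g_{t_i}$, with $|t_i|\le1$ and $\sum|\lambda_i|=V>0$, then*
$$\|U\|^2\ge\frac12\sum_{i,j}\lambda_i\lambda_j\Gamma(t_i,t_j)-CV^2\omega^{-d/2},\qquad\|U\|_1\ge c\,\frac{\|U\|^3}{V^2}.\tag{20}$$

**Proof:** Put $b_0=1+1/d$ and $b_1=1+2/d$. Completing the square gives
$$\Gamma(t,t')=b_1^{-d/2}\exp\Big(\frac{b_0^2|t+t'|^2-\omega^2|t-t'|^2-2ib_0\omega(|t|^2-|t'|^2)}{2b_1}-\frac{b|t|^2+\bar b|t'|^2}2\Big).$$
Since $b_1\le3$ and $b_1^{-d/2}\in[1/e,1]$, this proves the statements about $\Gamma$.

In the same way,
$$\int\frac{g_tg_{t'}}\gamma=e^{2i\varphi}(2b-1)^{-d/2}\exp\Big(\frac{b^2|t+t'|^2}{2(2b-1)}-\frac b2\big(|t|^2+|t'|^2\big)\Big).$$
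The real part of $b^2/(2b-1)=\frac b2+\frac14+\frac1{4(2b-1)}$ is at most 2. This integral therefore has modulus at most $C\omega^{-d/2}$. The identity $2(\mathrm{Re}\,z)^2=|z|^2+\mathrm{Re}\,z^2$ gives the first inequality of (20).

Since $|g_t|\le\gamma_t$ and $\|\gamma_t\|_4=e^{3|t|^2/2}$, we have $\|U\|_4\le e^{3/2}V$. The second inequality follows from Hölder's inequality in the form $\|U\|^3\le\|U\|_1\|U\|_4^2$. $\square$

**The Mehler kernel.** For complex $|\zeta|<1$, let
$$K_\zeta(y,x)=\big(2\pi(1-\zeta^2)\big)^{-d/2}\exp\Big(-\frac{\sum_j(x_j-\zeta y_j)^2}{2(1-\zeta^2)}\Big).$$
For real $\zeta$ it is the density of $N(\zeta y,(1-\zeta^2)I)$. For a unit vector $w$ and a complex number $\alpha$,
$$\int\gamma(y)\,e^{\alpha y\cdot w}K_\zeta(y,x)\,dy=\gamma(x)\,e^{\zeta\alpha\,x\cdot w+\alpha^2(1-\zeta^2)/2}.\tag{21}$$
For real parameters, this says that the kernel carries $N(\alpha w,I)$ to $N(\zeta\alpha w,I)$. The general case follows by analytic continuation, because $\mathrm{Re}\,(1-\zeta^2)^{-1}>0$.
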